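# A Short Proof of the Integral Representation of Convex Functionals on a Space of Measures

Claude

*Autonomous unpublished manuscript*

Let $f$ be a convex normal integrand on $\Omega\times\mathbb R^d$, where $\Omega$ is locally compact, $\sigma$-compact and metrizable. Bouchitté and Valadier computed the weak\* lower semicontinuous hull of the integral functional $I_f$ on the Radon measures (resp. bounded measures). They assumed that $I_f$ is finite at some locally integrable (resp. integrable) function and that $I_{f^*}$ is finite at some continuous function with compact support. We prove their formula, and the interchange theorem behind it, under the original hypotheses. Comparing two functions through one cut-off shows that the integrands along a minimizing sequence converge in $L^1$. This replaces the construction of an almost optimal function.

## INTRODUCTION

The paper [4] of Bouchitté and Valadier solves two problems, the first by means of the second.

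**FIRST PROBLEM.** Given a Radon measure $\mu$ and a convex integrand $f$, view $I_f(u)=\int f(x,u(x))\,d\mu$ as a functional of the measure $u\mu$, and find its weak\* lower semicontinuous hull $\bar F$. Under the finiteness hypotheses (H1) and (H2) of Section 3, the answer [4, Theorems 4 and 4′] is
$$\bar F(\lambda)=\int g\Big(\cdot,\frac{d\lambda_a}{d\mu}\Big)d\mu+\int h\Big(\cdot,\frac{d\lambda_s}{d|\lambda_s|}\Big)d|\lambda_s| ,$$
with explicit integrands $g$ and $h$. No regularity of $f$ in $x$ is required beyond measurability.

**SECOND PROBLEM.** Minimize a convex integral functional $J(u)=\int j(x,u(x))\,dm$ over a set $\mathcal H$ whose elements can be glued continuously, but not along arbitrary measurable sets. If $J$ is finite somewhere on $\mathcal H$, the infimum can be taken under the integral sign, over a suitable convex set $\Gamma(x)$ [4, Theorem 1]. This is where the difficulty of the first problem lies.

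The proof in [4] builds an almost optimal element of $\mathcal H$. It uses a semicontinuous majorant of the pointwise infimum, Lusin's theorem, a finite covering and a subordinate partition of unity. Anza Hafsa and Mandallena [2] recover the result for Carathéodory integrands from two theorems of Hiai and Umegaki [7] on decomposable sets; see [3, Section 5]. Giner [6] and Chancelier, De Lara and Tran [5] characterize the interchange of integral and essential infimum by a condition on all finite subfamilies. In the present setting that condition must still be checked by gluing arbitrarily many functions. For the first problem see also Ambrosio and Buttazzo [1]. The case in which $h$ is the recession function of $f$ is studied by Rockafellar [10] and Perkkiö [8], using continuous selections.

We construct no almost optimal function. If $i=\inf_{\mathcal H}J$ is finite, one cut-off gives
$$\int[j(\cdot,u)-j(\cdot,v)]^+dm\le J(u)-i\qquad(u,v\in\mathcal H\cap\operatorname{dom}J).$$
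Along a minimizing sequence the integrands therefore form a Cauchy sequence in $L^1$, and the same inequality identifies the limit. The model is the classical proof of the projection theorem in Hilbert space, with this inequality in place of the parallelogram law. We know of no earlier use of it for the present purpose.

Section 2 treats the second problem and Section 3 the first. The theorems are those of [4], as are the reduction to the measure $\mu+|\lambda_s|$ and the finite-dimensional lemma of the Appendix. All of these are proved here. Rockafellar's formula for the polar of $I_f$, which [4] quotes, also follows from Section 2.

## 1. NOTATIONS

The space $\Omega$ is locally compact, $\sigma$-compact and metrizable, and $m,\mu$ are positive Radon measures on it. Measurability refers to the completed $\sigma$-algebra. We put $\int w=+\infty$ whenever $\int w^+=+\infty$, and $0\cdot\infty=0$.

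We write $\mathcal C_c$ and $\mathcal C_0$ for the continuous maps $\Omega\to\mathbb R^d$ that have compact support or vanish at infinity. We write $\mathcal M$ and $\mathcal M^b$ for the $\mathbb R^d$-valued Radon measures and bounded measures. A star denotes the polar (Fenchel conjugate), $\nabla$ the infimal convolution, and $\delta(\cdot|C)$ the indicator function of $C$.

A *convex normal integrand* is a jointly measurable function $j:\Omega\times\mathbb R^d\to\,]-\infty,+\infty]$ such that every $j(x,\cdot)$ is convex and l.s.c.

Besides elementary measure theory and convexity, we use two textbook results, both in Section 3 only.

**(FM)** *Fenchel–Moreau theorem.* In a dual pair, a convex function with a continuous affine minorant has its bipolar as l.s.c. hull.

**(C)** *Castaing representation* [11, Theorems 14.5 and 14.8]. If $f$ is a convex normal integrand and no $f(x,\cdot)$ is identically $+\infty$, there are measurable maps $(z_n,r_n):\Omega\to\mathbb R^d\times\mathbb R$ whose values at each $x$ form a dense subset of $\operatorname{epi}f(x,\cdot)$. In particular $f^*(x,p)=\sup_n[p\cdot z_n(x)-r_n(x)]$ is a convex normal integrand.

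## 2. PRELIMINARY RESULTS

**2.1.** A *cut-off* is a continuous function $\alpha:\Omega\to[0,1]$ with compact support. If $\Omega$ is open in $\mathbb R^N$, cut-offs may be required to be $C^\infty$ throughout. Given $K\subset V$ with $K$ compact and $V$ open, some cut-off equals $1$ on $K$ and has its support in $V$. Consequently
$$\sup_\alpha\int\alpha w\,dm=\int w^+dm\qquad(w\in L^1(m)).\tag{2.1}$$
Indeed, by regularity we can choose $K\subset\{w>0\}\subset V$ with $\int_{V\setminus K}|w|\,dm<\varepsilon$. The corresponding cut-off differs from $1_{\{w>0\}}$ only on $V\setminus K$.

**DEFINITION.** A set $\mathcal H$ of measurable maps $\Omega\to\mathbb R^d$ is *stable* if $(1-\alpha)u+\alpha v\in\mathcal H$ for all $u,v\in\mathcal H$ and every cut-off $\alpha$.

The PCU-stable sets of [4], in the continuous or the smooth variant, are stable: use the partition of unity $(1-\alpha,\alpha)$.

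**2.2.** Let $D$ be a nonempty set of measurable maps $\Omega\to\mathbb R^d$. Its *essential supremum*, a notion due to Valadier, is a closed-valued multifunction $\Gamma$ such that

* (a) every $u\in D$ satisfies $u(x)\in\Gamma(x)$ a.e.;
* (b) $\Gamma(x)=\operatorname{cl}\{u_n(x)\mid n\in\mathbb N\}$ a.e., for some sequence $(u_n)$ in $D$.

By (b), $\Gamma$ is a.e. contained in any closed-valued multifunction satisfying (a). So it is unique up to null sets and agrees with the one in [4, 2.2].

For existence, recall that convergence in measure on compact sets is separable and pseudometrizable. Take $(u_n)$ dense in $D$ and define $\Gamma$ by (b). Each $u\in D$ is an a.e. limit of terms of this sequence, which gives (a).

If $D\subset\mathcal C_0$, we can take $(u_n)$ dense in $D$ for the uniform norm. Then $\Gamma(x)=\operatorname{cl}\{u(x)\mid u\in D\}$ is the essential supremum *for every* $m$.

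**2.3.** Let $j$ be a convex normal integrand. Put $J(u)=\int j(\cdot,u)\,dm$ and $\operatorname{dom}J=\{u\mid J(u)<+\infty\}$.

**THEOREM 1** ([4, Theorem 1]). *Let $\mathcal H$ be stable and suppose $D=\mathcal H\cap\operatorname{dom}J$ is nonempty. Let $\Gamma$ be the essential supremum of $D$, and put $\gamma(x)=\inf_{z\in\Gamma(x)}j(x,z)$. Then $\Gamma(x)$ is convex a.e., and*
$$\gamma=\operatorname*{ess\,inf}_{u\in D}j(\cdot,u),\qquad \inf_{u\in\mathcal H}J(u)=\int\gamma\,dm .$$

*Proof.* (1) For $u,v\in D$ and a cut-off $\alpha$, convexity gives
$$j\big(\cdot,(1-\alpha)u+\alpha v\big)\le(1-\alpha)\,j(\cdot,u)+\alpha\,j(\cdot,v).\tag{2.2}$$
Hence $D$ is stable. Let $(u_n)$ be as in (b). Taking $\alpha=\frac12$ on each set of a countable compact covering of $\Omega$, we see from (a) that a.e. all the midpoints $\frac12(u_n(x)+u_k(x))$ lie in $\Gamma(x)$. By (b), the closed set $\Gamma(x)$ is then midpoint convex, hence convex.

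(2) For a.e. $x$, the set $\{u_n(x)\mid n\in\mathbb N\}$ lies in $\operatorname{dom}j(x,\cdot)$ and has the convex closure $\Gamma(x)$. Lemma A of the Appendix gives
$$\gamma=\inf_n j(\cdot,u_n)\quad\text{a.e.}\tag{2.3}$$
By (a), we also have $\gamma\le j(\cdot,u)$ a.e. for each $u\in D$. So $\gamma$ is measurable and is the stated essential infimum. Moreover $\gamma^+$ is integrable and $\int\gamma\,dm\le i$, where $i=\inf_{\mathcal H}J$.

(3) For the reverse inequality we may suppose $i$ finite, so that $j(\cdot,u)$ is integrable for every $u\in D$. Integrating (2.2) gives
$$i\le J(u)-\int\alpha\,[j(\cdot,u)-j(\cdot,v)]\,dm .$$
Since $\alpha$ is arbitrary, (2.1) yields
$$\int[j(\cdot,u)-j(\cdot,v)]^+dm\le J(u)-i\qquad(u,v\in D).\tag{$*$}$$
Exchange $u$ and $v$ and add:
$$\|j(\cdot,u)-j(\cdot,v)\|_{L^1}\le J(u)+J(v)-2i .$$
Thus, if $v_k\in D$ and $J(v_k)\to i$, the functions $j(\cdot,v_k)$ converge in $L^1$ to some $\ell$ with $\int\ell\,dm=i$. Take $u=v_k$ and $v=u_n$ in $(*)$ and let $k\to\infty$. We obtain $\ell\le j(\cdot,u_n)$ a.e. for every $n$. By (2.3), $\ell\le\gamma$ a.e., and so $i\le\int\gamma\,dm$. ∎

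*Commentary.* Inequality $(*)$ can be written $i\le\int\min\{j(\cdot,u),j(\cdot,v)\}\,dm$. This is the condition of Giner [6], in the form of [5, Theorem 6], for subfamilies with two elements. The Cauchy argument makes larger subfamilies unnecessary.

**THEOREM 2** ([4, Theorem 2]). *Under the hypotheses of Theorem 1, let $v:\Omega\to\mathbb R^d$ be measurable, with $u\cdot v$ integrable for all $u\in\mathcal H$. Put*
$$k(x)=\sup_{z\in\Gamma(x)}[z\cdot v(x)-j(x,z)].$$
*Then $k$ is measurable, $k^-$ is integrable, and*
$$\sup_{u\in\mathcal H}\Big[\int u\cdot v\,dm-J(u)\Big]=\int k\,dm .$$

*Proof.* Apply Theorem 1 to $j(x,z)-z\cdot v(x)$. This changes neither $D$ nor $\Gamma$. ∎

*Remark.* Polarity turns infimal convolution into addition. Hence a.e. $k(x)$ is the value at $v(x)$ of $[j^*(x,\cdot)\,\nabla\,\delta^*(\cdot|\Gamma(x))]^{**}$, which is the form used in [4].

## 3. REPRESENTATION OF $\bar F$

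We treat two dualities together. The triple $(X,Y,E)$ stands for either
$$(\mathcal M,\ \mathcal C_c,\ [L^1_{\rm loc}(\mu)]^d)\qquad\text{or}\qquad(\mathcal M^b,\ \mathcal C_0,\ [L^1(\mu)]^d).$$
Let $f$ be a convex normal integrand and $I_f(u)=\int f(\cdot,u)\,d\mu$. The hypotheses are:

**(H1)** There are $\varphi_0\in\mathcal C_c$ and $a\in L^1(\mu)$ such that, for $\mu$-a.e. $x$ and all $z$, $f(x,z)\ge\varphi_0(x)\cdot z-a(x)$.

**(H2)** There is $u_0\in E$ with $I_f(u_0)<+\infty$.

For $\lambda\in X$, put $F(\lambda)=I_f(d\lambda/d\mu)$ if $\lambda\ll\mu$, and $F(\lambda)=+\infty$ otherwise. Define
$$h(x,z)=\sup\{\varphi(x)\cdot z\mid\varphi\in\mathcal C_c\cap\operatorname{dom}I_{f^*}\},\qquad g(x,\cdot)=[f(x,\cdot)\,\nabla\,h(x,\cdot)]^{**}.$$

**THEOREM 3** ([4, Theorems 4 and 4′]). *Assume* (H1) *and* (H2). *Let $\lambda\in X$ have the Lebesgue decomposition $\lambda_a+\lambda_s$ with respect to $\mu$, and let $\theta$ be a positive Radon measure with $\lambda_s\ll\theta$. The $\sigma(X,Y)$ l.s.c. hull $\bar F$ of $F$ satisfies*
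$$\bar F(\lambda)=\int g\Big(\cdot,\frac{d\lambda_a}{d\mu}\Big)d\mu+\int h\Big(\cdot,\frac{d\lambda_s}{d\theta}\Big)d\theta .$$
*The $\sigma(E,Y)$ l.s.c. hull of $I_f$ is $I_g$.*

*Remarks.* (1) The function $h$ is l.s.c. on $\Omega\times\mathbb R^d$, positively homogeneous in $z$, and zero at $z=0$. By the chain rule for densities, $h(\cdot,d\lambda_s/d\theta)\,\theta$ does not depend on $\theta$. We take $\theta=|\lambda_s|$.

(2) By (H2), $f(x,\cdot)\equiv+\infty$ only on a $\mu$-null set. Replacing $f$ by $0$ there changes neither $F$, nor $h$, nor $I_g$. So we may use (C).

*Proof.* (1) *The polar of $F$.* Let $\Gamma_0$ be the $\mu$-essential supremum of $E\cap\operatorname{dom}I_f$, and let $(z_n,r_n)$ be given by (C). Fix $n$, a compact set $K$ and an integer $c$. The map equal to $z_n$ on $K\cap\{|z_n|+|r_n|\le c\}$ and to $u_0$ elsewhere belongs to $E\cap\operatorname{dom}I_f$. Letting $K$ and $c$ increase, we get $z_n(x)\in\Gamma_0(x)$ a.e. Hence $\operatorname{dom}f(x,\cdot)\subset\Gamma_0(x)$ a.e.

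Theorem 2, with $m=\mu$, $\mathcal H=E$, $j=f$ and $v=\varphi\in Y$, now reads $F^*(\varphi)=I_{f^*}(\varphi)$. The functional $F$ is convex, and (H1) gives it a continuous affine minorant. By (FM),
$$\bar F(\lambda)=\sup_{\varphi\in Y}\big[\langle\lambda,\varphi\rangle-I_{f^*}(\varphi)\big].\tag{3.1}$$

(2) *The integrands.* The set $\Phi=Y\cap\operatorname{dom}I_{f^*}$ is convex, is stable by (2.2), and contains $\varphi_0$. Put
$$\Gamma(x)=\operatorname{cl}\{\varphi(x)\mid\varphi\in\Phi\}.$$
If $\varphi\in\Phi$ and $\alpha$ is a cut-off with $\alpha(x)=1$, then $(1-\alpha)\varphi_0+\alpha\varphi$ lies in $\Phi\cap\mathcal C_c$ and takes the value $\varphi(x)$ at $x$. So, for either choice of $Y$, $h(x,\cdot)$ is the support function of the closed convex set $\Gamma(x)$. Since $(f\nabla h)^*=f^*+h^*$ and $h^*(x,\cdot)=\delta(\cdot|\Gamma(x))$, we have
$$h(x,z)=\sup_{p\in\Gamma(x)}p\cdot z,\qquad g(x,z)=\sup_{p\in\Gamma(x)}[p\cdot z-f^*(x,p)].\tag{3.2}$$

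(3) *The formula.* Choose a Borel set $A$ with $\mu(\Omega\setminus A)=|\lambda_s|(A)=0$, and put
$$m=\mu+|\lambda_s|,\qquad v=\frac{d\lambda}{dm},\qquad j(x,\cdot)=\begin{cases}f^*(x,\cdot)&\text{if }x\in A,\\ 0&\text{if }x\notin A.\end{cases}$$
On $A$ we have $m=\mu$ and $v=d\lambda_a/d\mu$. Off $A$ we have $m=|\lambda_s|$ and $v=d\lambda_s/d|\lambda_s|$. For $\varphi\in Y$, the function $\varphi\cdot v$ is $m$-integrable with integral $\langle\lambda,\varphi\rangle$, and $J(\varphi)=I_{f^*}(\varphi)$.

Apply Theorem 2 with $\mathcal H=Y$. Then $D=\Phi$, whose essential supremum is $\Gamma$ by 2.2. By (3.1), $\bar F(\lambda)=\int k\,dm$. By (3.2), $k=g(\cdot,v)$ on $A$ and $k=h(\cdot,v)$ off $A$. This is the required formula.

Finally, $\sigma(E,Y)$ is the topology induced by $\sigma(X,Y)$ through $u\mapsto u\mu$, and $F=+\infty$ outside the image of this map. Hence the l.s.c. hull of $I_f$ is $u\mapsto\bar F(u\mu)=I_g(u)$. ∎

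The same computation gives the weighted formula.

**THEOREM 4** ([4, Theorem 5]). *Under the hypotheses of Theorem 3, for every bounded Borel function $\psi\ge0$,*
$$\int\psi\,g\Big(\cdot,\frac{d\lambda_a}{d\mu}\Big)d\mu+\int\psi\,h\Big(\cdot,\frac{d\lambda_s}{d\theta}\Big)d\theta=\sup_{\varphi\in\Phi}\Big[\int\psi\varphi\cdot d\lambda-\int\psi f^*(\cdot,\varphi)\,d\mu\Big],$$
*where $\Phi=Y\cap\operatorname{dom}I_{f^*}$. If $\psi$ is also continuous, $\Phi$ may be replaced by $Y$.*

*Proof.* Keep $m,j,v,k$ from step (3), and apply Theorem 2 to the measure $\psi m$ with $\mathcal H=\Phi$. Since $\psi$ is bounded, $D$ is again $\Phi$. Its essential supremum is again $\Gamma$, and the formula follows.

Now let $\psi$ be continuous, and let $\varphi\in Y$ satisfy $\int\psi f^*(\cdot,\varphi)\,d\mu<+\infty$. Given $x$ with $\psi(x)>0$, choose a cut-off $\alpha$ supported in $\{\psi>0\}$ with $\alpha(x)=1$. Then $\alpha\le c\psi$ for some constant $c$, so $(1-\alpha)\varphi_0+\alpha\varphi\in\Phi$ by (2.2). Hence $\varphi(x)\in\Gamma(x)$. It follows that $\varphi\cdot v-j(\cdot,\varphi)\le k$ wherever $\psi>0$, so $\varphi$ does not increase the supremum. ∎

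## APPENDIX

The following is the part of [4, Lemma A1] that we need. Compare [9, Corollary 7.3.3].

**LEMMA A.** *Let $q:\mathbb R^d\to\,]-\infty,+\infty]$ be convex, and let $S$ be a nonempty subset of $\operatorname{dom}q$ whose closure $C$ is convex. Then $\inf_Cq=\inf_Sq$.*

*Proof.* Put $c=\inf_Sq$, and let $U$ be the relative interior of $C$, which is nonempty. The convex hull of $S$ has closure $C$, so it contains $U$ [9, Theorem 6.3]. Thus $q$ is finite on $U$, and its restriction to $U$ is continuous [9, Theorem 10.1]. Since $S\cap U$ is dense in $U$, we get $q\ge c$ on $U$.

For $z\in C$, $z_0\in U$ and $0<t<1$, the point $(1-t)z+tz_0$ lies in $U$ [9, Theorem 6.1]. Hence $c\le(1-t)q(z)+tq(z_0)$. Letting $t\to0$ gives $c\le q(z)$. ∎
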